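# Matching Moments with a Mixture of Gaussians is NP-Hard on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of moments fits a mixture of $k$ univariate Gaussians by solving for parameters that reproduce $d$ given moments. When $d<2k$, Gauss quadrature solves this problem. Moitra and Valiant (FOCS 2010) proved that $4k-2$ moments leave at most one solution, and their algorithm looks for it by exhaustive search.

We show that the problem is NP-hard from $d=2k+k^{\eta}$ to $d=4k-k^{\eta}$, for every $\eta>0$ and for $d\equiv1\pmod 4$. This range includes Pearson's classical system of $3k-1$ equations, which requires time $2^{\Omega(k)}$ under the Exponential Time Hypothesis. Matching all $4k-2$ moments of an $\epsilon$-separated mixture to accuracy $\epsilon^{4k-k^\eta}$ is NP-hard as well.

Finally, we prove that the number $4k-2$ cannot be lowered by measuring something other than moments. No $4k-3$ expectations of any kind determine every mixture of $k$ Gaussians.

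## 1 Introduction

The oldest way to fit a mixture of Gaussians is to average a few functions of the data and then solve for parameters that explain the averages. Moitra and Valiant [MV] used this method to prove that mixtures of any fixed number of Gaussians are learnable in polynomial time. They reduce the problem to one dimension, where their Basic Univariate Algorithm estimates $4k-2$ moments and searches a grid for a mixture that matches them. In their conclusions they single out this search as expensive, and suggest replacing it by a heuristic.

In this paper we prove limits on improving either step. The search problem is NP-hard, and no shorter list of averages suffices. We begin with some history, then state our results, and then explain why unequal variances make the problem hard.

We write $\mathcal N(\mu,v)$ for the univariate Gaussian with mean $\mu$ and variance $v>0$. A *mixture* is a finite sum $F=\sum_i w_i\mathcal N(\mu_i,v_i)$ with positive weights. It is a Gaussian Mixture Model (GMM) if the weights sum to one. Its moments are $M_j(F)=\int x^j\,dF$.

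### 1.1 A Brief History

Pearson [Pea] reduced the five moment equations for two Gaussians to a polynomial of degree nine. His data gave two admissible solutions, and he compared them using the sixth moment. Kalai, Moitra and Valiant [KMV] proved that six moments robustly suffice, and Hardt and Price [HP] found the optimal sample complexity. General $k$ was treated in [MV] and by Belkin and Sinha [BS]. Nguyen, Le, Rinaldo and Ho [NLRH] recently obtained sharp separation-dependent rates for fixed $k$. Their estimator also minimizes the discrepancy in the first $4k-2$ moments.

The algebra of the moment equations has been studied extensively [AFS]. A generic mixture is determined up to finitely many choices by $3k-1$ moments [ARS], and uniquely by $3k+2$ moments [LAR]. In the worst case the first $4k-3$ moments do not suffice [GB]. The corresponding threshold for $k$ Gaussians against a single one is determined in [ZZ].

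When the components share a variance, the equations can be solved efficiently, by the methods of Lindsay [Lin] and of Wu and Yang [WY]. For unequal variances, general real algebraic methods [Ren] take time $k^{O(k)}$ times a polynomial in the input length. We know of no earlier hardness result for these equations. The computational lower bounds for Gaussian mixtures in [DKS, BRST, TD] all let the dimension grow.

### 1.2 Main Results

**Definition 1.** The *moment matching problem* asks, given $k$ and rationals $m_0=1,m_1,\dots,m_d$, whether some GMM $F$ with at most $k$ components has $M_j(F)=m_j$ for all $j\le d$.

Three known facts locate the interesting values of $d$.

1. If $d<2k$, the answer is yes exactly when the Hankel matrix $(m_{i+j})_{0\le i,j\le d/2}$ is positive definite. To find a solution, deconvolve by a very small variance and apply Gauss quadrature.
2. If $d=3k-1$, there are as many equations as unknowns. This is Pearson's method.
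3. If $d\ge 4k-2$, there is at most one solution [MV].

Our main theorem covers nearly the whole interval between the first and third cases. The *size* of $\mathcal N(\mu,v)$ is $|\mu|+\sqrt v$. We measure separation in the heat distance of [NLRH].

**Definition 2.** A mixture is *$\epsilon$-separated* if all its weights are at least $\epsilon$, and $|\mu_i-\mu_j|+|v_i-v_j|^{1/2}\ge\epsilon$ whenever $i\ne j$.

An instance of Subset Sum consists of positive integers $t_1,\dots,t_n$ and $t$. It is solvable if $\sum_i t_ib_i=t$ for some $b\in\{0,1\}^n$.

**Theorem 1.** *There is a polynomial time algorithm that takes an instance of Subset Sum with $n$ items, and integers $k,d$ in unary satisfying*
$$2k+4n+7\le d\le 4k-4n-7,\qquad d\equiv 1\pmod 4,$$
*and outputs rationals $m_0=1,m_1,\dots,m_d$ and $\gamma\in(0,1)$ with the following properties.*

1. *If the instance is solvable, then some GMM $F$ with $k$ components has $M_j(F)=m_j$ for all $j\le d$. Moreover $F$ is symmetric about zero and $\gamma$-separated, and its components have size at most $1/\gamma$.*
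2. *Otherwise, every mixture $G$ with at most $k$ components has $|M_j(G)-m_j|>\gamma$ for some $0\le j\le d$.*

Taking $k$ to be a large power of $n$ gives NP-hardness from $d=2k+k^\eta$ to $d=4k-k^\eta$.

The identifiability theorem of [MV] says more generally that $2(k+k'-1)$ moments distinguish any GMM with $k$ components from any other GMM with $k'$ components. One might hope to do better with histogram bins, values of the characteristic function, or specially designed test functions. Counting parameters rules out only lists of fewer than $3k-1$ averages. Our second theorem shows that the count in [MV] is optimal for every $k$ and $k'$.

**Theorem 2.** *Let $k,k'\ge1$ and $d<2(k+k'-1)$. Let $f_1,\dots,f_d$ be any real functions that are integrable against every Gaussian. Then there are GMMs $F$ and $F'$, with $k$ and $k'$ components respectively and all $k+k'$ components distinct, such that $\int f_j\,dF=\int f_j\,dF'$ for every $j$. The components can be taken arbitrarily close to any given Gaussian.*

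The closest result we know for arbitrary test functions is topological. Cohen and Handel [CH] proved that a continuous map $\mathbb R^2\to\mathbb R^N$ sending every $q$ distinct points to independent vectors requires $N\ge 2q-\alpha(q)$, where $\alpha(q)$ is the binary digit sum of $q$. With $q=k+k'$, this reaches our count only when $q$ is a power of two. Even then it does not control how many coefficients of the resulting linear dependence have each sign.

### 1.3 Applications

**Corollary 3.** *Moment matching with $d=3k-1$ is NP-hard. Under the Exponential Time Hypothesis, it cannot be solved in time $2^{o(k)}$ times a polynomial in the input length.*

*Proof.* Apply Theorem 1 with $k=4n+10$. By the sparsification lemma [IPZ] and the standard reduction from 3-SAT, the hypothesis rules out time $2^{o(n)}$ for Subset Sum on $n$ numbers of $O(n)$ bits. $\square$

In the solvable case the moments are matched exactly. Hence no norm of the moment residual can be minimized to within any finite factor in polynomial time, unless P = NP.

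The next corollary concerns the search made by the Basic Univariate Algorithm, in which all $4k-2$ moments are given approximately.

**Corollary 4.** *Fix $\eta\in(0,1)$. Given $k$, an integer $d$ with $4k-k^\eta\le d\le4k$, and rationals $\epsilon\in(0,1)$ and $\hat m_1,\dots,\hat m_{4k-2}$, it is NP-hard to distinguish the following cases.*

- *Some $\epsilon$-separated GMM with $k$ components, mean zero and variance in $[1/2,2]$ matches every $\hat m_j$ to within $\epsilon^d$.*
- *No GMM with at most $k$ components matches every $\hat m_j$ to within $2^k\epsilon^d$.*

The proof is in Appendix C. For comparison, when $k$ is fixed and the weights are bounded below, accuracy of order $\epsilon^{4k-2}$ already resolves $\epsilon$-separated components [NLRH].

These lower bounds concern the step from moments to parameters, with numbers written in binary. Our instances have exponentially small weights and separations, so they give no new lower bound for learning from samples. We also do not prove hardness for $4k-2$ *exact* moments.

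### 1.4 Comparing One Variance to Many

If all variances are equal, a single deconvolution turns the mixture into $k$ point masses, and linear algebra recovers them. With unequal variances, two components and five moments can already admit exactly two solutions, as Pearson observed. We regard this ambiguity as one bit.

It is not obvious that many such bits can be combined. The equations are fixed and only their right-hand sides are ours to choose. Every component affects every moment. In addition, a solution may use very wide or very distant components of tiny weight, which alter the high moments while barely affecting the low ones. Most of the proof consists of ruling out such solutions.

## 2 Outline and Definitions

The reduction has four steps.

1. We prescribe moments that force any solution to concentrate near a finite set of *sites*. Hermite interpolation then turns all but two of the equations into separate moment problems, one for each site.
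2. We choose these local problems so that together they need all $k$ components. No component is left to place elsewhere.
3. At some sites the local problem has exactly two solutions. The two remaining equations are linear in the resulting bits, and they encode Subset Sum.
4. The other sites adjust the ratio $d/k$ and supply a little freedom, which makes an approximate solution exact.

The idea that one equation beyond interpolation can encode Subset Sum comes from hardness proofs for Reed–Solomon decoding [GV, GGG]. There the evaluation points are part of the input, whereas here a solution may put its components anywhere.

### 2.1 Definitions

Throughout, $K$ denotes a number of the form $2^{P(\ell)}$. Here $\ell$ is the length of the data in the statement at hand, with numbers of components and orders of moments written in unary. The polynomial $P$ is fixed, but may increase from one occurrence to the next. By Cramer's rule, the inverse of a nonsingular rational matrix of polynomial bit length has norm at most $K$. We write $x=y\pm z$ for $|x-y|\le z$, and use the maximum norm on vectors.

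Let $C$ be a mixture with $c$ components, and let $0<\beta<1$.

**Definition 3.** $C$ is *$\beta$-rigid below order $r$* if the following holds. Every mixture with at most $c$ components whose moments of orders $0,\dots,r-1$ are within $\beta$ of those of $C$ has exactly $c$ components, each of size at most $1/\beta$.

**Definition 4.** Let $J$ be a set of orders, and let $z^0=(M_j(C))_{j\in J}$. We call $C$ *$\beta$-flexible in $J$* if each $z$ with $\|z-z^0\|\le\beta$ can be assigned a $\beta$-separated mixture $C_z$ with $c$ components so that:

1. $M_j(C_z)=z_j$ for all $j\in J$, and $C_{z^0}=C$;
2. the weights, means and variances of $C_z$ are $(1/\beta)$-Lipschitz in $z$.

Both properties persist when $\beta$ is decreased or $C$ is reflected about zero.

## 3 Localizing the Moments

Let $X$ be a finite set of integers, called sites. Give each $p\in X$ an even order $r_p\ge2$, and put
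$$D=\sum_{p\in X} r_p,\qquad \Pi(x)=\prod_{p\in X}(x-p)^{r_p}.$$
For $0\le j<r_p$, let $H_{p,j}$ be the polynomial of degree less than $D$ that is congruent to $(x-p)^j$ modulo $(x-p)^{r_p}$, and is divisible by $(x-q)^{r_q}$ for every other site $q$. These polynomials form a basis of the polynomials of degree less than $D$. Their coefficients are rationals of polynomial bit length.

Given a mixture $G$, assign each component to a site nearest to its mean. This splits $G$ as $\sum_p G_p$. The following lemma makes no assumption about the components.

**Lemma 5 (Localization Lemma).** *For every mixture $G$ and every site $p$,*
$$\int|x-p|^l\,dG_p\le K\int\Pi\,dG\qquad(r_p\le l\le D),$$
$$\int H_{p,j}\,dG=\int (x-p)^j\,dG_p\pm K\int\Pi\,dG\qquad(0\le j<r_p).$$

*Proof.* Let $Y\sim\mathcal N(\mu,\sigma^2)$ be a component assigned to $p$, and put $s_q=|\mu-q|+\sigma$ for each site $q$. We first check that
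$$\Pr\big[|Y-q|\le\tau s_q\big]\le2\tau\qquad(0<\tau\le1/4).$$
If $|\mu-q|\le\sigma$, the interval in question has length at most $4\tau\sigma$, and the density is at most $1/(\sigma\sqrt{2\pi})$. Otherwise the interval has length at most $4\tau|\mu-q|$ and lies at distance at least $|\mu-q|/2$ from $\mu$. Maximizing over $\sigma$ bounds the density there by $2/(|\mu-q|\sqrt{2\pi e})$. The inequality follows in both cases.

Take $\tau=1/(4|X|)$. With probability at least $1/2$, we have $|Y-q|>\tau s_q$ for all $q$. Since $p$ is a nearest site, $s_q\ge\max(s_p,1/2)$ for $q\neq p$. As $\Pi\ge0$, for $r_p\le l\le D$ we obtain
$$\mathrm E\,\Pi(Y)\ \ge\ \tfrac12\tau^D s_p^{r_p}\max(s_p,1/2)^{D-r_p}\ \ge\ s_p^l/K.$$
Also $\mathrm E|Y-p|^l\le Ks_p^l$. Summing over the components of $G_p$ proves the first assertion.

Expanding $H_{p,j}$ about a site $q$ gives, for all real $x$,
$$\big|H_{p,j}(x)-\mathbf 1_{q=p}\,(x-p)^j\big|\le K\sum_{l=r_q}^{D}|x-q|^l.$$
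Integrate against $G_q$, sum over $q$, and apply the first assertion. $\square$

## 4 Three Kinds of Cluster

Each site will carry a scaled copy of one of three mixtures. We state their properties here and defer the proofs to Appendix B.

The first, the *switch*, stores a bit.

**Lemma 6.** *There are a constant $\beta>0$ and GMMs $S_0,S_1$ with two components each such that:*

1. *Their moments of orders $0,\dots,5$ are equal and rational. Their sixth moments $\lambda_0,\lambda_1$ are distinct algebraic numbers.*
2. *Both are $\beta$-rigid below order $6$ and $\beta$-flexible in $\{0,\dots,5\}$.*
3. *If a mixture with two components matches their moments of orders $0,\dots,5$ to within $\zeta\le\beta$, then its sixth moment is within $\zeta/\beta$ of $\lambda_0$ or of $\lambda_1$.*

The second, the *core*, accounts for four equations per component. A Gaussian has only three parameters, so this is possible only through symmetry. We will place the core at the center of a symmetric instance, where the equations of odd order hold automatically.

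**Lemma 7.** *For every $c\ge1$ there is $\beta=2^{-\mathrm{poly}(c)}$ such that $\sum_{i=1}^c\mathcal N(0,i)$ is $\beta$-rigid below order $4c$. It is also $\beta$-flexible in $\{0,2,\dots,4c-2\}$, through mixtures whose components all have mean zero.*

The third, the *buffer*, accounts for about two equations per component. Its next moment can be adjusted slightly, but cannot be made arbitrarily large.

**Lemma 8.** *For every $c\ge3$ there are $v,\beta=2^{-\mathrm{poly}(c)}$ such that $\sum_{i=1}^c\mathcal N(i,v)$ is $\beta$-rigid below order $2c+2$ and $\beta$-flexible in $\{0,1,\dots,2c+2\}$.*

## 5 The Reduction

In this section we prove Theorem 1.

### 5.1 The Instance

Put
$$c_0=\frac{d-1}2-k-2n-2,\qquad c_1=k-\frac{d-1}4-n+1,\qquad L=2\sum_i t_i.$$
The hypotheses make $c_0$ and $c_1$ integers with $c_0\ge1$ and $c_1\ge3$. We use the following sites.

| site $p$ | model $C_p$ | components | order $r_p$ | strength $a_p$ |
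|---|---|---|---|---|
| $0$ | core | $c_0$ | $4c_0$ | $1$ |
| $1$ | buffer | $c_1$ | $2c_1+2$ | $1$ |
| $L^i$ for $1\le i\le n$ | switch $S_0$ | $2$ | $6$ | $At_i$ |

For each positive site $p$ we also use the site $-p$, with the reflected model and the same order and strength. The models have $c_0+2c_1+4n=k$ components in all, and the orders sum to $D=d-1$.

Let $\beta$ be a power of two that is small enough for Lemmas 6–8. Let $B=2^{\mathrm{poly}(k)}$ bound the moments of order at most $d$ of every mixture with total weight at most $k+1$ and components of size at most $1/\beta$. The number $A$ in the table is an integer of polynomial bit length with
$$A\,|\lambda_1-\lambda_0|>3B+2.$$
Define
$$T^*=M_{r_0}(C_0)+2M_{r_1}(C_1)+2A\Big(\lambda_0\sum_it_i+(\lambda_1-\lambda_0)t\Big).$$
Since $\lambda_0,\lambda_1$ are fixed algebraic numbers, we can compute in polynomial time a rational $T=T^*\pm\beta/2$.

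The last parameter is the scale $\delta$ of the clusters. None of the bounds $K$ in this section depends on $\delta$. We may therefore take $\delta$ to be a power of two, of polynomial bit length, that satisfies all the smallness requirements below. Put
$$W_p=\frac{a_p\,\delta^{-r_p}}{\prod_{q\ne p}(p-q)^{r_q}}>0.$$
The polynomials $H_{p,j}$, $\Pi$ and $x\Pi$ form a basis of the polynomials of degree at most $d$. Define a linear functional on this space by
$$\Lambda(H_{p,j})=W_p\,\delta^jM_j(C_p),\qquad\Lambda(\Pi)=T,\qquad\Lambda(x\Pi)=0.$$
Then $\Lambda(1)=\sum_pW_pM_0(C_p)>0$. The reduction outputs the rationals $m_j=\Lambda(x^j)/\Lambda(1)$. We choose $\gamma$ at the end of Section 5.3.

For a mixture $G$, let the *local view* $\tilde G_p$ be the image of $G_p/W_p$ under $x\mapsto(x-p)/\delta$. For $j<r_p$ we have $W_p\delta^j\ge1/(K\delta)$, so Lemma 5 gives
$$\frac1{W_p\delta^j}\int H_{p,j}\,dG=M_j(\tilde G_p)\pm K\delta\int\Pi\,dG.\tag{1}$$

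As a polynomial in $y$, $W_p\Pi(p+\delta y)$ equals $a_py^{r_p}$ plus higher terms whose coefficients are at most $K\delta$ in absolute value. Hence, if the total weights and component sizes of all local views are at most $K$, then
$$\int\Pi\,dG=\sum_pa_pM_{r_p}(\tilde G_p)\pm K\delta,\qquad \int x\Pi\,dG=\sum_pp\,a_pM_{r_p}(\tilde G_p)\pm K\delta.\tag{2}$$

### 5.2 From a Mixture to a Subset

**Lemma 9.** *Suppose a mixture $G$ with at most $k$ components has $M_j(G)=\Lambda(x^j)\pm\delta$ for all $0\le j\le d$. Then the Subset Sum instance is solvable.*

*Proof.* On each basis polynomial, $G$ and $\Lambda$ differ by at most $K\delta$. In particular $\int\Pi\,dG\le K$, and (1) gives
$$M_j(\tilde G_p)=M_j(C_p)\pm K\delta\qquad(j<r_p).$$
Take $\delta$ so small that this error is at most $\beta$. By rigidity, no local view has fewer components than its model. The models have $k$ components in all, so each local view has exactly as many as its model. Rigidity now bounds every size by $1/\beta$, so (2) applies.

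For $p\in\{-1,0,1\}$, both $M_{r_p}(\tilde G_p)$ and $M_{r_p}(C_p)$ lie in $[0,B]$. By Lemma 6 there are bits $b_i,b_i'$ with
$$M_6(\tilde G_{L^i})=\lambda_{b_i}\pm K\delta,\qquad M_6(\tilde G_{-L^i})=\lambda_{b'_i}\pm K\delta.$$

We have not assumed that $G$ is symmetric, so we must first show that $b=b'$. The second identity in (2), together with $\Lambda(x\Pi)=0$, gives
$$A\,|\lambda_1-\lambda_0|\cdot\Big|\sum_iL^it_i(b_i-b_i')\Big|\le B+1.$$
The sum is an integer, so by the choice of $A$ it is zero. If $i$ were the largest index with $b_i\ne b_i'$, its term would have absolute value at least $L^i$. The earlier terms would total at most $L^i/2$. Therefore $b=b'$.

The first identity in (2), together with $\Lambda(\Pi)=T$, now gives
$$2A\,|\lambda_1-\lambda_0|\cdot\Big|\sum_it_ib_i-t\Big|\le3B+2.$$
Hence $\sum_it_ib_i=t$. $\square$

### 5.3 From a Subset to a Mixture

**Lemma 10.** *If the Subset Sum instance is solvable, then some symmetric mixture $G$ with $k$ components has $M_j(G)=\Lambda(x^j)$ for all $0\le j\le d$. Its local views are $\beta$-separated, with components of size at most $K$.*

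*Proof.* Let $\sum_it_ib_i=t$. Replace the model at $L^i$ by $S_{b_i}$, and the model at $-L^i$ by its reflection. This does not change $\Lambda$.

Consider vectors $z$ with the following coordinates:

- $z_{p,j}$ for each site $p>0$ and each $j<r_p$;
- $z_{0,j}$ for each even $j<r_0$;
- one further coordinate $z_*$.

Let $Z$ be the box given by $|z_{p,j}-M_j(C_p)|\le\sqrt\delta$ and $|z_*-M_{r_1}(C_1)|\le\beta$, where we require $\sqrt\delta\le\beta$.

For $z\in Z$, flexibility provides a mixture at each site $p\ge0$ with moments $z_{p,j}$. At the buffer we also prescribe $M_{r_1}=z_*$. At negative sites we use the reflected mixtures. All sizes and weights are at most $K$. So for small $\delta$, these are the local views of a symmetric mixture $G_z$ with $k$ components, which depends continuously on $z$.

By (2) and the Lipschitz bound for the core and the switches,
$$\int\Pi\,dG_z=T^*+2\big(z_*-M_{r_1}(C_1)\big)\pm K\sqrt\delta.\tag{3}$$
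In particular $\int\Pi\,dG_z\le K$. Define a continuous map $z\mapsto z'$ by
$$z'_{p,j}=z_{p,j}-\frac{\int H_{p,j}\,dG_z-\Lambda(H_{p,j})}{W_p\delta^j},\qquad z'_*=z_*-\frac{\int\Pi\,dG_z-T}2.$$
By (1), $z'_{p,j}=M_j(C_p)\pm K\delta$. By (3), $z_*'=M_{r_1}(C_1)\pm(\beta/4+K\sqrt\delta)$. For small $\delta$ the map therefore sends $Z$ into itself, and Brouwer's theorem gives a fixed point. Let $G$ be the corresponding mixture.

Now $G$ agrees with $\Lambda$ on $\Pi$, on every $H_{p,j}$ with $p>0$, and on every $H_{0,j}$ with $j$ even. We have $H_{p,j}(-x)=(-1)^jH_{-p,j}(x)$, $\Pi(-x)=\Pi(x)$ and $W_{-p}=W_p$. It follows that $\Lambda$, like $G$, is invariant under $x\mapsto-x$. So the two agree on $H_{p,j}$ for $p<0$ as well. The remaining basis polynomials are odd, and both $G$ and $\Lambda$ vanish on them. $\square$

*Proof of Theorem 1.* Choose $\gamma\in(0,1)$, of polynomial bit length, smaller than each of
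$$\frac{\delta}{\Lambda(1)},\qquad\beta\delta,\qquad\frac{\beta\min_pW_p}{\Lambda(1)},\qquad\frac1{L^n+1}.$$
Lemma 10 gives the first assertion, with $F=G/\Lambda(1)$. For the second, apply Lemma 9 to $\Lambda(1)G$. $\square$

## 6 $4k-2$ Statistics Are Inevitable

In this section we prove Theorem 2. The expectation of any function under $\mathcal N(\mu,v)$ solves the heat equation. Because of this, any list of statistics looks like the list of first moments when magnified near a typical point. It is therefore enough to find a coincidence of moments that survives small perturbations.

Let
$$M_j(\mu,v)=\sum_{a+2b=j}\frac{j!}{a!\,b!\,2^b}\,\mu^av^b.$$
For $v>0$ this is the $j$th moment of $\mathcal N(\mu,v)$, but we allow all real $v$. We use three standard properties:

- $M_j(\rho\mu,\rho^2v)=\rho^jM_j(\mu,v)$;
- $\partial_\mu M_{j+1}=(j+1)M_j$;
- $M_j(\cdot,-1)$ is the $j$th Hermite polynomial, which has $j$ simple real zeros.

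A *formal combination* $g$ is a list of $q$ triples $(w_i,\mu_i,v_i)\in\mathbb R^3$ with nonzero weights $w_i$ and distinct points $(\mu_i,v_i)$. Its moments are $M_j(g)=\sum_iw_iM_j(\mu_i,v_i)$.

**Lemma 11.** *For all $k,k'\ge1$ and $q=k+k'$, there is a formal combination with $k$ positive and $k'$ negative weights at which the map*
$$(M_0,\dots,M_{2q-3}):\mathbb R^{3q}\to\mathbb R^{2q-2}$$
*vanishes and has surjective derivative.*

*Proof.* For $k=k'=1$, take $\mathcal N(0,1)-\mathcal N(0,2)$. Given such a combination $g_0$ with $q\ge2$ terms, we show how to add a term of either sign. Put $r=2q-2$.

First, $M_r(g_0)\ne0$. Indeed, adding a common constant to all $v_i$ makes them positive and does not change the first nonvanishing moment. Lemma 12 in Appendix A then shows that some moment of order at most $r$ is nonzero.

At consecutive zeros of $M_{r+1}(\cdot,-1)$, the values of $M_r(\cdot,-1)$ are nonzero and alternate in sign. So we can choose a zero $\xi_0$ for which
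$$\theta_0=-M_r(g_0)/M_r(\xi_0,-1)$$
has the sign we want.

For $\rho>0$, append the term $(\theta\rho^r,\ \xi/\rho,\ -1/\rho^2)$ to a combination $g$ near $g_0$. The moments of orders $0,\dots,r+1$ of the result vanish exactly when
$$M_j(g)+\theta\rho^{r-j}M_j(\xi,-1)=0\quad(0\le j\le r),\qquad \rho M_{r+1}(g)+\theta M_{r+1}(\xi,-1)=0.$$
These equations make sense at $\rho=0$, where $(g_0,\theta_0,\xi_0)$ solves them. There the first $r$ equations involve only $g$ and have surjective derivative. The derivative of the last two with respect to $(\theta,\xi)$ is triangular, with nonzero diagonal entries $M_r(\xi_0,-1)$ and $(r+1)\theta_0M_r(\xi_0,-1)$. The full derivative in $(g,\theta,\xi)$ is therefore surjective.

By the implicit function theorem, for small $\rho>0$ there is a nearby solution at which the derivative is still surjective. The old weights keep their signs, and the new point is far from the old ones. $\square$

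*Proof of Theorem 2.* Let $r=2(k+k'-1)$. Identify functions that agree almost everywhere. Adding monomials if necessary, we obtain a space $V$ of dimension exactly $r$ that contains $1,f_1,\dots,f_d$.

For $f\in V$, put $u_f(\mu,v)=\int f\,d\mathcal N(\mu,v)$. By dominated convergence, $u_f$ is smooth, is entire in $\mu$, and satisfies $\partial_vu_f=\frac12\partial_\mu^2u_f$.

Fix any $v_0>0$. If $u_f(\cdot,v_0)$ vanishes identically, then so does the Fourier transform of $f(x)e^{-x^2/2v_0}$, and hence $f=0$. Thus the functions $u_f(\cdot,v_0)$ form an $r$-dimensional space of analytic functions. Its Wronskian is nonzero outside a discrete set. At any $\mu_0$ outside this set, $V$ has a basis $e_0,\dots,e_{r-1}$ with
$$\partial_\mu^lu_{e_j}(\mu_0,v_0)=j!\,\mathbf 1_{l=j}\qquad(0\le j,l<r).$$
Since $\partial_\mu^a\partial_v^bu=2^{-b}\partial_\mu^{a+2b}u$, Taylor's theorem shows that
$$U_j(\rho;\mu,v)=\rho^{-j}\,u_{e_j}(\mu_0+\rho\mu,\ v_0+\rho^2v)$$
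extends smoothly to $\rho=0$, with $U_j(0;\mu,v)=M_j(\mu,v)$.

By Lemma 11 and the implicit function theorem, for small $\rho>0$ the equations
$$\sum_iw_i\,U_j(\rho;\mu_i,v_i)=0\qquad(0\le j<r)$$
have a solution near the combination given by that lemma. The signed measure $\sum_iw_i\,\mathcal N(\mu_0+\rho\mu_i,\,v_0+\rho^2v_i)$ then annihilates $V$. It has $k$ positive terms and $k'$ negative terms. Because $1\in V$, the two groups have the same total mass. Normalizing them gives $F$ and $F'$. $\square$

## 7 Conclusions

Moment matching for univariate Gaussian mixtures is easy below $2k$ moments. It is NP-hard from just above that point to just below the identifiability threshold $4k-2$, and no other choice of averages lowers that threshold.

The main remaining question is whether a mixture can be recovered in polynomial time from $4k-2$ *exact* moments. Our instances contain exponentially many mixtures that agree in all but the last few moments. Near the threshold such agreement becomes impossible to arrange by our construction, so a hardness proof there would need a new idea.

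It would also be interesting to know whether Theorem 1 holds for $1/\mathrm{poly}(k)$-separated mixtures, and what replaces $4k-2$ in Theorem 2 in higher dimensions.

## Appendix A: Two Basic Facts

A signed measure has *at most $Z$ sign changes* if the line can be partitioned into at most $Z+1$ intervals, on each of which the measure has one sign. Single points count as intervals. We use the classical fact that convolving a finite signed measure with a Gaussian does not increase its number of sign changes [Kar]. The following is the heat equation argument of [KMV, MV], with a general initial condition.

**Lemma 12.** *Let $\nu\ne0$ be a signed measure with finite absolute moments and at most $Z$ sign changes. Let $g$ be a linear combination of $q$ Gaussians of variance less than $t$. Then $\nu*\mathcal N(0,t)+g$ has at most $Z+2q$ sign changes, and has a nonzero moment of order at most $Z+2q$.*

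*In particular, a nontrivial linear combination of $q$ distinct Gaussians has at most $2q-2$ sign changes, and has a nonzero moment of order at most $2q-2$.*

*Proof.* Run the heat flow from $\nu$ for time $t$. For each term $w\mathcal N(\mu,v)$ of $g$, add a point mass of weight $w$ at $\mu$ at time $t-v$. Each point mass adds at most two sign changes, and the flow adds none.

The measure never becomes zero, because Gaussian convolution is injective and point masses cannot cancel a density. The result is therefore a nonzero continuous function with at most $Z+2q$ sign changes. Some nonzero polynomial of degree at most $Z+2q$ agrees with it in sign, and the integral of their product is positive.

For the last assertion, let $t$ be the largest variance, and let $\nu$ consist of point masses for the terms of that variance. $\square$

**Lemma 13.** *Let $\Phi:\mathbb R^q\to\mathbb R^q$ and $R\ge1$. Suppose that $\|D\Phi(x_0)^{-1}\|\le R$, and that $D\Phi$ is $R$-Lipschitz on the unit ball about $x_0$. Then on the ball of radius $1/(4R^3)$ about $\Phi(x_0)$, the map $\Phi$ has a $2R$-Lipschitz right inverse sending $\Phi(x_0)$ to $x_0$.*

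*Proof.* For $y$ in that ball, the map $x\mapsto x-D\Phi(x_0)^{-1}(\Phi(x)-y)$ sends the ball of radius $1/(2R^2)$ about $x_0$ into itself, and contracts distances by a factor of two. It is $R$-Lipschitz in $y$, so its fixed point is $2R$-Lipschitz in $y$. $\square$

## Appendix B: The Clusters

### B.1 The Switch

*Proof of Lemma 6.* We use Pearson's equations in the coordinates of [HP]. Consider a GMM with mean zero and two components with distinct means $\mu_1,\mu_2$. Write its variances as $v+\omega\mu_1$ and $v+\omega\mu_2$. Put
$$\alpha=-\mu_1\mu_2>0,\qquad\theta=\mu_1+\mu_2,\qquad u=\alpha\omega.$$
Let $Y$ be the mean of a randomly drawn component. Since $Y^2=\theta Y+\alpha$, the cumulants of $Y$ of orders $2,3,4,5$ are
$$\alpha,\qquad\alpha\theta,\qquad\alpha\theta^2-2\alpha^2,\qquad\alpha\theta^3-8\alpha^2\theta.$$
The GMM has moment generating function $e^{vs^2/2}\,\mathrm E\,e^{Y(s+\omega s^2/2)}$. Expanding its logarithm, we find that its cumulants satisfy $\kappa_2=v+\alpha$, $\kappa_3=\alpha\theta+3u$, and
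$$\alpha\kappa_4=\kappa_3^2-6u^2-2\alpha^3,\tag{4}$$
$$\alpha^2\kappa_5=\kappa_3^3+\kappa_3^2u-18\kappa_3u^2+18u^3+4\alpha^3(u-2\kappa_3).\tag{5}$$

Conversely, any $(\kappa_2,\kappa_3,\alpha,u)$ with $\alpha>0$ determines $v,\theta,\omega$. The means are then the roots of $y^2-\theta y-\alpha$. They have opposite signs, and so determine positive weights. Thus total weight, mean, $\kappa_2,\kappa_3,\alpha,u$ are smooth coordinates on the mixtures of two Gaussians with distinct means.

We prescribe $\kappa_3=1$, $\kappa_4=0$ and $\kappa_5=-6$. Equations (4) and (5) become
$$2\alpha^3=1-6u^2,\qquad2\alpha^2=Q(u):=1-u-2u^2-2u^3.\tag{6}$$
The polynomial $Q$ is decreasing, and $Q(1/\sqrt6)>0$. Hence every solution of (6) with $\alpha\ge0$ has $\alpha>0$. These solutions correspond to the roots in $(-1/\sqrt6,1/\sqrt6)$ of
$$\phi(u):=Q(u)\,(1-6u^2)^{-2/3}=2^{1/3}.$$
We have
$$\phi'(u)=(1-6u^2)^{-5/3}\,(-1+4u-8u^2+8u^3+20u^4).$$
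The last factor is negative on $(-1/\sqrt6,0]$, where $20u^4\le8u^2$. It is strictly increasing for $u\ge0$, since $4-16u+24u^2>0$. So $\phi$ has at most one critical point. It tends to $+\infty$ at both ends of the interval, and $\phi(0)=1<2^{1/3}$. There are therefore exactly two roots, and both are simple and algebraic.

Fix an integer $\kappa_2$ large enough that both roots give positive variances. Let $S_0,S_1$ be the resulting GMMs. Their moments of order at most five are equal and rational. By Lemma 12 their sixth moments differ. This proves the first assertion.

At both solutions, $\partial\kappa_4/\partial\alpha=-6\alpha\ne0$. Along the curve $\kappa_3=1$, $\kappa_4=0$ we have $\kappa_5=-3\cdot2^{2/3}\phi(u)$, whose derivative is nonzero at both solutions. So the map from the six parameters to $(M_0,\dots,M_5)$ is a local diffeomorphism at $S_0$ and at $S_1$. This gives flexibility.

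Finally, take any sequence of mixtures with at most two components whose moments of orders $0,\dots,5$ converge to those of $S_0$. Eventually $\kappa_3\neq0$, so there are two components with distinct means. By (4), the pair $(\alpha,u)$ stays bounded. Every limit point solves (6) with $\alpha\ge0$, so it corresponds to $S_0$ or $S_1$.

Hence every such mixture with sufficiently close moments lies in one of the two neighborhoods on which the moment map has a Lipschitz inverse. Rigidity and the third assertion follow. $\square$

### B.2 The Core

Rigidity of the core requires a quantitative form of Lemma 12. The argument in [MV] removes the narrowest components one at a time. We instead deconvolve past all the narrow components at once, and cancel the moment errors by a perturbation that changes no signs.

**Lemma 14.** *Let $C=\sum_{i=1}^c\mathcal N(0,i)$. There is $\beta_0=2^{-\mathrm{poly}(c)}$ such that every mixture $G$ with fewer than $c$ components has $|M_j(G)-M_j(C)|>\beta_0$ for some $0\le j\le4c-4$.*

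*Proof.* Suppose that all these differences are at most $\beta_0\le1$. Then $G$ has total weight at most $c+1$. By pigeonhole, some $i\in\{1,\dots,c\}$ is at distance at least $1/2$ from every variance in $G$. Put $\sigma=1/(20c)$ and $t=i-\sigma^2$, and write
$$C-G=h*\mathcal N(0,t)+g.$$
Here $g$ consists of the $q$ terms of variance less than $t$, and $h$ consists of the other $q'$ terms with their variances reduced by $t$. We have $q+q'\le2c-1$.

One term of $h$ is $\mathcal N(0,\sigma^2)$, whose density exceeds $4c$ on $[-\sigma,\sigma]$. The others have variance at least $1/2$ and total absolute weight at most $2c$, so they contribute at most $2c$ at any point. Hence $h\ge2$ on $[-\sigma,\sigma]$.

Let $\psi$ vanish outside $[-\sigma,\sigma]$ and be a polynomial of degree at most $4c-4$ on that interval. Choose it so that $\psi*\mathcal N(0,t)$ has the same moments of orders $0,\dots,4c-4$ as $C-G$. The matrix of this linear system is the product of a unit triangular matrix and a positive definite Gram matrix, both rational and of polynomial bit length. So $\psi$ exists and $\|\psi\|_\infty\le K\beta_0$. Choose $\beta_0$ to make this at most $1$.

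Then $h-\psi$ is nonzero and has the same sign as $h$ everywhere. By Lemma 12 it has at most $2q'-2$ sign changes. Applying that lemma again, $(h-\psi)*\mathcal N(0,t)+g$ has a nonzero moment of order at most $2q'-2+2q\le4c-4$. This contradicts the choice of $\psi$. $\square$

*Proof of Lemma 7.* Let $\beta\le\beta_0/2$. Suppose $G$ has at most $c$ components and matches the moments of $C$ below order $4c$ to within $\beta$. By Lemma 14 it has exactly $c$ components.

Consider a component of weight $w$ and size $s\ge1$. Since $M_{4c-2}(G)\le K$, Jensen's inequality gives $w(s^2/2)^{2c-1}\le K$. So this component contributes at most $Kws^{4c-4}\le K/s^2$ to each moment of order at most $4c-4$. Deleting it and applying Lemma 14 gives $\beta+K/s^2>\beta_0$. Hence $s^2\le2K/\beta_0$, which proves rigidity once $\beta$ is small enough.

For mixtures of centered Gaussians, $M_{2j}=(2j-1)!!\sum_iw_iv_i^j$. Consider the map from $(w_i,v_i)_{i\le c}$ to $(M_{2j})_{0\le j<2c}$. Its Jacobian at $C$ is an integer matrix. It is nonsingular, because a nonzero polynomial of degree less than $2c$ cannot have $c$ double zeros. So Lemma 13 applies with $R=K$. After decreasing $\beta$, every parameter moves by at most $1/4$, and flexibility follows. $\square$

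### B.3 The Buffer

*Proof of Lemma 8.* Apply Lemma 5 with sites $1,\dots,c$, each of order two. Suppose $G$ has at most $c$ components and matches the moments of the buffer below order $2c+2$ to within $\beta$. Then it matches those of the unit point masses at $1,\dots,c$ to within $K(v+\beta)$, where $K$ does not depend on $v\le1$ or on $\beta$. Hence
$$\int\Pi\,dG\le K(v+\beta),\qquad\int H_{i,0}\,dG=1\pm K(v+\beta).$$
For small enough $v,\beta=2^{-\mathrm{poly}(c)}$, Lemma 5 shows that each $G_i$ has weight at least $1/2$ and satisfies $\int(x-i)^2dG_i\le1/2$. So each $G_i$ is a single component of size at most $c+2$. This proves rigidity.

Now fix $v$, and consider the map from the $3c$ parameters to $(M_0,\dots,M_{3c-1})$. For a polynomial $P$, let $\tilde P(\mu)=\int P\,d\mathcal N(\mu,v)$, which is a polynomial of the same degree. At the buffer, the derivatives of $\int P\,dG$ with respect to the weight, mean and variance of the $i$th component are
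$$\tilde P(i),\qquad\tilde P'(i),\qquad\tfrac12\tilde P''(i).$$
A nonzero polynomial of degree less than $3c$ cannot have $c$ triple zeros, so the Jacobian is nonsingular. It is rational of polynomial bit length, so Lemma 13 applies with $R=K$.

Since $c\ge3$, we have $2c+2\le3c-1$. We can thus prescribe the moments up to order $2c+2$ and hold the remaining ones fixed. After decreasing $\beta$, every parameter moves by at most $v/4$, and flexibility follows. $\square$

## Appendix C: Matching All $4k-2$ Moments

*Proof of Corollary 4.* Given a Subset Sum instance with $n$ items, choose $k$ polynomial in $n$ with $k^\eta\ge4n+15$. Apply Theorem 1 with $k-2$ components and $d=4k-4n-15$, obtaining $m_0,\dots,m_d$ and $\gamma$.

We shrink this instance by a factor $\rho$, so that its moments beyond order $d$ are negligible. Two more components restore the variance. Define
$$\hat m_j=\tfrac14\big(1+(-1)^j\big)+\begin{cases}\tfrac12\rho^jm_j&j\le d,\\0&j>d.\end{cases}$$
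Note that $\hat m_0=1$. Put $\epsilon=\theta\rho$, where $\theta\le\gamma/2$ and $\rho\le\gamma/10$ will be chosen in that order. The bounds $K$ below depend on neither $\theta$ nor $\rho$.

Suppose a GMM $G$ with at most $k$ components matches every $\hat m_j$ to within $2^k\epsilon^d$. Apply Lemma 5 with sites $-1,0,1$ of orders $2,d+1,2$. These orders are even and sum to $d+5\le4k-2$. The functional $x^j\mapsto\hat m_j$ takes the value $0$ on $\Pi$, the value $1/4$ on $H_{\pm1,0}$, and the value $\rho^jm_j/2$ on $H_{0,j}$. Therefore
$$M_0(G_{\pm1})=\tfrac14\pm K\epsilon^d,\qquad M_j(G_0)=\tfrac12\rho^jm_j\pm K\epsilon^d\quad(0\le j\le d).$$
Choose $\theta$ so that $K\theta^d<\gamma/8$. Then $G_{-1}$ and $G_1$ are nonempty, so $G_0$ has at most $k-2$ components. Doubling its weights and dilating it by $1/\rho$ gives a mixture that matches $m_0,\dots,m_d$ to within $\gamma$. By Theorem 1, the Subset Sum instance is solvable.

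Conversely, suppose the instance is solvable. Let $F_\rho$ be the GMM of Theorem 1 dilated by $\rho$, and consider
$$\tfrac12F_\rho+\tfrac14\mathcal N(-1,\rho^{d+1})+\tfrac14\mathcal N(1,\rho^{d+1}).$$
This GMM has $k$ components, is $\epsilon$-separated, and has mean zero and variance in $[1/2,2]$. It matches every $\hat m_j$ to within $K\rho^{d+1}$. Choosing $\rho\le\theta^d/K$ makes this error at most $\epsilon^d$. Both $\theta$ and $\rho$ can be taken to have polynomial bit length. $\square$
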